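\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb,dsfont}
\usepackage{enumerate}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathds{1}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{\bf Optimal Estimates of Tail Heterogeneity\\ from Multiple Records}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how accurately tail heterogeneity can be estimated from several records per individual. For their confidence bounds on ultimate 100-meter records, Einmahl and He introduced a rank estimator of the heterogeneity function $\lambda$. They proved its consistency when each athlete has a bounded number of identically distributed records. We prove a finite-sample sub-Gaussian inequality for this estimator that needs only independence and continuity. With $k$ tail observations the stochastic error at $u\le1$ is at most of order $(ku)^{-1/2}$, and this rate is minimax. We find the limit law for arbitrary numbers of records and show that the estimation error converges weakly as a process if and only if $\lambda$ is differentiable on $(0,1)$. Linear functionals such as the variance reduction of the endpoint estimator are asymptotically normal without that condition, and their estimators attain the exact local minimax risk. A sharp variance bound turns the published estimate of $\lambda(1)$ for male sprinters into the asymptotic 95\% interval $0.63\pm0.035$.
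\end{abstract}

\noindent{\it Keywords:} Extreme value statistics; functional central limit theorem; heterogeneous data; local minimax risk; ranks.

\section{Introduction}

Top sprinters are not equally fast, and a list of best times contains the same names many times over. Such heterogeneity lowers the variance of extreme value estimators; see \cite{EH2023} and \cite{HE2024}, and \cite{DHS2026} for another approach to heterogeneous extremes. The size of the reduction is governed by a bivariate function $R$, or equivalently by its section $\lambda(u)=R(1,1/u)$. \cite{EH2025} estimate $R$ from pairs of records of the same athlete and report a variance reduction of about 35\% for the ultimate 100-meter record. In this paper we ask how accurate their estimator is and whether any other estimator can do better.

So far the theory has been about consistency. Lemma A.1 of \cite{EH2025} gives uniform consistency on bounded sets, without a rate, when the number of records per athlete is bounded. \cite{EH2026} study the ratio consistency of a diagonal analogue at one fixed central quantile, for groups of any size; their argument also yields the root-$n$ rate at that point. Neither paper gives a limit law or a lower bound for the heterogeneity estimator.

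A natural route would be to regard the estimator as an empirical tail copula. For i.i.d.\ vectors, limit theorems are given in \cite{DH1998} and \cite{EKS2012}. \cite{BSV2014} remove smoothness conditions by weakening the topology, and finite-sample results appear in \cite{GSC2015} and \cite{BCEV2026}. We borrow the treatment of ranks from this literature, but its theorems do not apply. Here the pairs overlap, every athlete has a separate unknown distribution, and one athlete with many records may supply most of the tail.

We obtain three results, each without restrictions on the number of records per athlete beyond at least two. The first is an exponential inequality with universal constants. It gives a necessary and sufficient condition for consistency, and a matching lower bound shows that its rate cannot be improved. The second is the limit law, with a necessary and sufficient condition for weak convergence of the process. The third shows that the estimator is efficient: it attains the local minimax risk, including the constant. This is not a case of the usual efficiency of asymptotically linear estimators, because a degenerate quadratic term contributes to the limiting variance. In the blockwise rank correlation of \cite{NLLC2026} such a term is an excess over the efficiency bound. In our problem it is part of the bound.

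Section 2 describes the data structure and the estimator. The three theorems are stated in Section 3 and applied to ultimate records in Section 4. Section 5 concludes, and the Appendix contains the proofs.

\section{Data with Multiple Records}\label{sec:data}

We observe independent random variables $X_{\ell j}$, where $\ell=1,\dots,p$ labels the athlete and $j=1,\dots,m_\ell$ the record. Throughout, $m_\ell\ge2$, $n=\sum_\ell m_\ell$, and the distribution functions $F_{\ell j}$ of the $X_{\ell j}$ are continuous. All of these may depend on $n$. Let $F_n$ be the average of the $F_{\ell j}$ and take $k\in\{1,\dots,n\}$. Put
\[
V_{\ell j}=\frac nk\{1-F_n(X_{\ell j})\},\qquad H_{\ell j}(x)=P(V_{\ell j}\le x).
\]
The probability integral transform gives
\begin{equation}\label{unif}
\frac1k\sum_{\ell,j}H_{\ell j}(x)=\min(x,n/k),\qquad x\ge0 .
\end{equation}
Tail heterogeneity at level $k$ is described by
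\[
R_n(x,y)=\frac1k\sum_{\ell,j}H_{\ell j}(x)H_{\ell j}(y),\qquad \lambda_n(u)=R_n(1,1/u).
\]
Indeed, $\min(x,y)-R_n(x,y)$ is the exact covariance of the tail empirical process for $x,y\le n/k$. The functions $R$ and $\lambda$ are the limits of $R_n$ and $\lambda_n$, when these exist. The estimators of \cite{EH2025} are
\[
\widehat R(x,y)=\frac1k\sum_{\ell=1}^p\frac1{m_\ell-1}\sum_{i\ne j}
\ind\left[\rank(X_{\ell i})>n-kx,\ \rank(X_{\ell j})>n-ky\right]
\]
and $\widehat\lambda(u)=\widehat R(1,1/u)$, with ascending ranks in the pooled sample. Their lemma states that $\sup_{0\le x,y\le M}|\widehat R-R|\xrightarrow{P}0$ for fixed $M$. It assumes that $F_{\ell j}$ does not depend on $j$, that $\max_\ell m_\ell=O(1)$, and that $R_n\to R$ for all intermediate sequences $k$.

We will also need the version with known $F_n$,
\begin{equation}\label{tilde}
\widetilde R(x,y)=\frac1k\sum_{\ell=1}^p\frac1{m_\ell-1}\sum_{i\ne j}\ind[V_{\ell i}\le x,\ V_{\ell j}\le y],
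\qquad 0\le x<\infty,\quad 0\le y\le\infty .
\end{equation}
Write $\overline R=\E\widetilde R$, $W_n=\sqrt k(\widetilde R-\overline R)$, and $B_n(x)=W_n(x,\infty)$. Since $k\widetilde R(x,\infty)$ counts the $V_{\ell j}\le x$, $B_n$ is the tail empirical process.

\section{Accuracy in a General Framework}

\subsection{Error Bounds for Every Sample Size}

Athletes improve and age, so at first we do not require their records to be identically distributed. With $H_\ell=m_\ell^{-1}\sum_jH_{\ell j}$, measure the variation within athletes by
\[
\beta_n(M)=\sup_{0\le x\le M}\ \frac1k\sum_{\ell=1}^p\frac{m_\ell}{m_\ell-1}\sum_{j=1}^{m_\ell}\{H_{\ell j}(x)-H_\ell(x)\}^2 .
\]
It vanishes under the following condition.
\begin{enumerate}[(a)]
\item For every $\ell$, $F_{\ell j}=F_\ell$ does not depend on $j$.
\end{enumerate}

\begin{thm}\label{thm1}
(i) There are universal constants $c,C>0$ such that, for all $n$, $k$, $m_\ell$ and $F_{\ell j}$ as in Section \ref{sec:data}, all $M\ge1$ and all $z>0$,
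\[
P\left(\Big|\sup_{0\le x,y\le M}|\widehat R(x,y)-R_n(x,y)|-\beta_n(M)\Big|\ge z\sqrt{M/k}\right)\le Ce^{-cz^2}.
\]
(ii) Let $\max_\ell m_\ell\le k$ and $3k/n\le u\le1/2$. For every estimator $T$ there are distributions satisfying (a) under which
\[
P\left(|T-\lambda_n(u)|\ge\tfrac1{12}\min\{1,(ku)^{-1/2}\}\right)\ge\tfrac16 .
\]
\end{thm}

Thus, as $k\to\infty$, $\widehat R$ is uniformly consistent for $R_n$ on $[0,M]^2$ if and only if $\beta_n(M)\to0$. The lemma of \cite{EH2025} is a special case: by \eqref{unif}, $R_n$ is 1-Lipschitz in each argument, so its pointwise convergence is locally uniform.

Under (a) and for $\delta_n\le1$, the choice $M=1/\delta_n$ gives
\[
\sup_{u\ge\delta_n}|\widehat\lambda(u)-\lambda_n(u)|=O_P\big((k\delta_n)^{-1/2}\big).
\]
So the lower limit for $u$ may tend to zero as long as $k\delta_n\to\infty$. In the range of part (ii), no estimator is consistent for all distributions unless $k\delta_n\to\infty$.

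The inequality also covers a $k$ chosen from the data. The functions $k\widehat R$ and $kR_n$ depend on $(k,x,y)$ only through $(kx,ky)$. Apply part (i) with $(1,2^iM)$ in place of $(k,M)$ and with error probability $\alpha/(i+2)^2$, for $i=0,1,\dots$. Under (a) we find that, with probability at least $1-\alpha$ and for a universal $C'$,
\[
\sup_{0\le x,y\le M}|\widehat R-R_n|\le C'\sqrt{\frac{M\{\log\log(8k)+\log(1/\alpha)\}}k}\qquad\text{for all }k=1,\dots,n .
\]

\subsection{The Limit Law}

Under (a), set $\xi_{\ell,x}(v)=\ind[v\le x]-H_\ell(x)$. Expanding the products in \eqref{tilde} gives the Hoeffding decomposition
\begin{multline}\label{hoeff}
W_n(x,y)=\frac1{\sqrt k}\sum_{\ell=1}^p\Big[\sum_j\big\{H_\ell(y)\xi_{\ell,x}(V_{\ell j})+H_\ell(x)\xi_{\ell,y}(V_{\ell j})\big\}\\
+\frac1{m_\ell-1}\sum_{i\ne j}\xi_{\ell,x}(V_{\ell i})\xi_{\ell,y}(V_{\ell j})\Big].
\end{multline}
With $c_\ell(x,x')=H_\ell(\min(x,x'))-H_\ell(x)H_\ell(x')$, the covariance of $W_n(x,y)$ and $W_n(x',y')$ is therefore $\Gamma_n(x,y;x',y')+\Gamma_n(x,y;y',x')$, where
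\begin{multline}\label{cov}
\Gamma_n(x,y;x',y')=\frac1k\sum_{\ell=1}^pm_\ell\Big\{H_\ell(y)H_\ell(y')c_\ell(x,x')+H_\ell(x)H_\ell(x')c_\ell(y,y')\\
+\frac{c_\ell(x,x')c_\ell(y,y')}{m_\ell-1}\Big\}.
\end{multline}
For the asymptotic theory we add three conditions.
\begin{enumerate}[(a)]
\setcounter{enumi}{1}
\item $k\to\infty$, $k/n\to0$, and $R_n\to R$ pointwise, where $R(ax,ay)=aR(x,y)$ for all $a>0$.
\item For every $M$, the increments of $R_n-R$ between points of $[0,M]^2$ at distance at most $k^{-1/2}$ are $o(k^{-1/2})$, uniformly.
\item The covariance function of $W_n$ converges pointwise, $y=\infty$ included.
\end{enumerate}
Condition (b) holds in the setting of \cite{EH2025}. Condition (c) is weaker than the customary bias condition $\sqrt k(R_n-R)\to0$ locally uniformly. Condition (d) serves only to name the limit. By \eqref{unif} and \eqref{cov} the covariances are locally bounded and uniformly Lipschitz in their finite arguments, so every subsequence has a further subsequence along which (d) holds. Let $W$ be the continuous centered Gaussian process with the limiting covariance (Lemma \ref{lem2} shows that it exists), and put $B(x)=W(x,\infty)$.

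By symmetry it suffices to work on the cone $0\le x\le y$. The function $r(u)=R(u,1)=u\lambda(u)$ is concave; see the Appendix. For $0<u<1$ let
\[
\dot r(u)=\tfrac12\{r'_-(u)+r'_+(u)\},\qquad J(u)=\tfrac12\{r'_-(u)-r'_+(u)\}\ge0 ,
\]
where $r'_-$ and $r'_+$ are the left and right derivatives. Set $\dot r(0)=r'_+(0)$, $\dot r(1)=r'_-(1)$ and $J(0)=J(1)=0$. Then $J(u)>0$ precisely at the points of $(0,1)$, at most countably many, where $\lambda$ is not differentiable. With $u=x/y$, define $\dot R_1=\dot r(u)$, $\dot R_2=r(u)-u\dot r(u)$, and
\begin{equation}\label{Z}
Z(x,y)=W(x,y)-\dot R_1B(x)-\dot R_2B(y)-J(u)\,|B(x)-uB(y)|,\qquad Z(0,0)=0 .
\end{equation}

\begin{thm}\label{thm2}
Assume (a)--(d), let $Z_n=\sqrt k(\widehat R-R_n)$, and let $M>0$.

(i) The finite-dimensional distributions of $Z_n$ converge to those of $Z$. The variable $Z(x,y)$ is centered normal if $J(x/y)=0$ and has a strictly negative mean otherwise.

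(ii) The process $Z_n$ converges weakly in $\ell^\infty(\{0\le x\le y\le M\})$ if and only if $\lambda$ is differentiable on $(0,1)$. The limit is then the continuous centered Gaussian process $Z$.
\end{thm}

No differentiability is needed at $u=1$. This differs from the tail copula case, and the reason is that both arguments of $\widehat R$ use the same ranking.

Both cases of part (ii) occur. Let $m_\ell\equiv m$ and $-X_{\ell j}=S_{\ell j}Y_{\ell j}$, with all factors independent. Take $S_{\ell j}$ uniform on $(\ell-1,\ell)$ and $Y_{\ell j}$ distributed as a positive variable $Y$ that is bounded away from zero and has $\E(1/Y)=1$. For $x$ in a bounded set and large $n$, $V_{\ell j}\le x$ means $-X_{\ell j}\le kx/m$. Summing over $\ell$ gives $R_n(x,y)=\E\min(x/Y,y/Y')+O(1/k)$, with $Y'$ an independent copy of $Y$. Hence (b) and (c) hold for every intermediate sequence, and the same summation verifies (d). If $Y$ is continuous, $\lambda$ is differentiable. If $Y$ takes two values, $\lambda$ has a kink at their ratio.

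\subsection{No Estimator is More Accurate}

Let $\nu$ be a finite signed measure on $\{0<x\le y<\infty\}$ such that
\begin{equation}\label{nu}
\int\sqrt y\,d|\nu|<\infty,\qquad |\nu|\{(x,y):J(x/y)>0\}=0 .
\end{equation}
The second requirement holds automatically for point masses on the diagonal and for densities on the half-line $x=1$. Put
\[
\theta_n=\int R_n\,d\nu,\qquad\widehat\theta=\int\widehat R\,d\nu,\qquad\sigma^2=\var\Big(\int Z\,d\nu\Big).
\]
Let $\mathcal N_n(\epsilon)$ be the set of laws $P^*$ under which the records are independent and those of athlete $\ell$ have a distribution $F_\ell^*\ll F_\ell$ with $|dF_\ell^*/dF_\ell-1|\le\epsilon$. We write $R_n^*$ and $\theta_n^*$ for the values of $R_n$ and $\theta_n$ under $P^*$. Conditions (b)--(d) are imposed only on the center of this neighborhood.

\begin{thm}\label{thm3}
Assume (a)--(d) and \eqref{nu}, and let $0\le\epsilon_n\to0$.

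(i) Under every sequence $P^*\in\mathcal N_n(\epsilon_n)$,
\[
\sqrt k(\widehat\theta-\theta_n^*)\xrightarrow{d}N(0,\sigma^2)\qquad\text{and}\qquad k\,\E^*(\widehat\theta-\theta_n^*)^2\to\sigma^2 .
\]
(ii) If $k^{1/4}\epsilon_n\to\infty$, then
\[
\lim_{n\to\infty}\ \inf_T\ \sup_{P^*\in\mathcal N_n(\epsilon_n)}k\,\E^*(T-\theta_n^*)^2=\sigma^2 .
\]
The infimum is over all estimators, including those that use the center $(F_1,\dots,F_p)$.
\end{thm}

The usual perturbations of size $k^{-1/2}$ account only for the linear part of \eqref{hoeff}. To capture the quadratic part, the proof gives the athletes independent random perturbations of size $k^{-1/4}$ and lets the parameter govern their covariance. Random signs are a standard tool in lower bounds for quadratic functionals \citep{BR1988}. Information bounds for sums over i.i.d.\ latent variables are studied in \cite{Z2005}; here the $F_\ell$ form a fixed array.

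\section{Consequences for Ultimate Records}

\subsection{The Variance Reduction is Estimated Efficiently}

For an extreme value index $\gamma<0$, the relative variance reduction of the moment endpoint estimator is the limit $\Delta$ of
\[
\Delta_n(\gamma)=w_0(\gamma)\lambda_n(1)+\int_0^1\big\{w_1(\gamma)(1-\gamma)u^{-\gamma}+w_2(\gamma)(1-2\gamma)u^{-2\gamma}\big\}\lambda_n(u)\,du .
\]
The $w_i$ are rational functions without real poles, given below (3.9) in \cite{EH2025}. Let $\widehat\Delta(\gamma)$ be the same expression with $\widehat\lambda$ in place of $\lambda_n$. The corresponding $\nu$ always satisfies \eqref{nu}, since $u^{-1/2}$ is integrable on $(0,1)$. By Theorem \ref{thm3}, for given $\gamma$ the estimator $\widehat\Delta(\gamma)$ is asymptotically normal and efficient, whether or not $\lambda$ is differentiable.

In practice $\gamma$ is estimated. Under (a) alone, Theorem \ref{thm1} yields
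\[
\E|\widehat\lambda(1)-\lambda_n(1)|+\E\int_0^1|\widehat\lambda(u)-\lambda_n(u)|\,du=O(k^{-1/2}),
\]
and the weights above are locally Lipschitz in $\gamma<0$, uniformly in $u$. Hence the normal limit is unchanged for $\sqrt k\{\widehat\Delta(\widehat\gamma)-\Delta_n(\widehat\gamma)\}$ if $\widehat\gamma$ is consistent. Moreover, $\widehat\Delta(\widehat\gamma)-\Delta_n(\gamma)=O_P(k^{-1/2})$ if $\widehat\gamma-\gamma=O_P(k^{-1/2})$. So whenever (a), (b) and the endpoint limit theorem of \cite{HE2024} hold with $\Delta<1$, the confidence bounds of \cite{EH2025} remain valid for unbounded $m_\ell$.

\subsection{The Heterogeneity of Sprinters is Well Determined}

The asymptotic variance of $\widehat\lambda(1)$ involves fourth powers of the $H_\ell(1)$, which have no unbiased estimators based on two or three records. There is, however, a sharp bound in terms of $\lambda(1)$ alone.

\begin{cor}\label{cor}
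Assume (a)--(d), let all $m_\ell\ge m$ for a fixed $m\ge2$, and write $\lambda=\lambda(1)$. Then $\sqrt k\{\widehat\lambda(1)-\lambda_n(1)\}\xrightarrow{d}N(0,\sigma^2)$ with
\[
\sigma^2\le v_m(\lambda):=\lambda(1-\lambda)\Big(1+\frac{1-\lambda}{2m-3}\Big).
\]
For every $m\ge2$ and $0<\lambda<1$ there is a model with $m_\ell\equiv m$ in which equality holds.
\end{cor}

If $0<\lambda<1$, the interval $\widehat\lambda(1)\pm1.96\{v_m(\widehat\lambda(1))/k\}^{1/2}$ therefore covers $\lambda_n(1)$ with asymptotic probability at least 95\%. A subsequence argument shows that (d) is not needed for this. For $k=1000$, \cite{EH2025} report $\widehat\lambda(1)=0.63$ for men and $0.64$ for women. With $m=2$ we obtain $\mathbf{0.63\pm0.035}$ and $\mathbf{0.64\pm0.035}$. These intervals use only the rounded published values and presuppose (a)--(c); we have not reanalyzed the data.

\section{Summary and Conclusion}

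The rank estimator of tail heterogeneity satisfies a sub-Gaussian inequality for all independent continuous data, however the records are divided among athletes. On bounded sets it is consistent exactly when the variation within athletes vanishes. For identically distributed records its error at $u$ has the minimax order $(ku)^{-1/2}$. The error process converges weakly exactly when $\lambda$ has no kink in $(0,1)$. The functionals needed for ultimate records are asymptotically normal even when there are kinks, and their local minimax risk equals that of the rank estimator. The optimality statements concern heterogeneity at the chosen level $k$. They leave open how $k$ should be chosen when the limit $R$ is the target.

\appendix
\section{Appendix}

\subsection{A Maximal Inequality and the Proof of Theorem \ref{thm1}}

The first lemma handles athletes with many records by averaging over matchings, a device of \cite{H1963}. It does not use \eqref{unif}.

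\begin{lem}\label{lem1}
Let $W_n$ be formed from any independent positive random variables $V_{\ell j}$. Suppose $0\le a<b$, $h>0$ and $\sum_{\ell,j}P(a<V_{\ell j}\le b)\le kh$. Then, for a universal $c>0$ and all $z>0$,
\[
P\Big(\sup_{a\le x\le b,\ 0\le y\le\infty}|W_n(x,y)-W_n(a,y)|\ge z\sqrt h\Big)\le\exp\{1-c\min(z^2,z\sqrt{kh})\}.
\]
\end{lem}

\begin{proof}
Let $S$ be $\sqrt k$ times the supremum. Permute the records of each athlete and form $\lfloor m_\ell/2\rfloor$ disjoint consecutive pairs, each with weight $m_\ell/\lfloor m_\ell/2\rfloor\le3$. Denote all the pairs by $(A_i,A_i')$ and their weights by $\omega_i$. Then $k\widetilde R(x,y)$ is the average of $\sum_i\omega_i\ind[A_i\le x,A_i'\le y]$ over all permutations, and for fixed permutations the pairs are independent. By Jensen's inequality and symmetrization, for $s>0$, $\E e^{sS}$ is at most the average of $\E e^{2sS^\circ}$, where
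\[
S^\circ=\sup_{a\le x\le b,\ y}\Big|\sum_i\varepsilon_i\omega_i\ind[a<A_i\le x,\ A_i'\le y]\Big|
\]
and the $\varepsilon_i$ are independent symmetric signs.

Condition on the pairs. Only the $N$ pairs with $a<A_i\le b$ contribute; order them by $A_i$. Every initial segment is a disjoint union of dyadic blocks, at most one of each length $2^j\le N$, and there are at most $N2^{-j}$ blocks of that length. Within a block, the supremum over $y$ is bounded by the largest absolute partial sum in the order of the $A_i'$. By L\'evy's inequality its fourth moment is at most $2\cdot3(9\cdot2^j)^2=486\cdot4^j$. Hence
\[
\E_\varepsilon S^\circ\le\sum_{2^j\le N}(486\,N2^j)^{1/4}\le30\sqrt N .
\]
Changing one sign changes $S^\circ$ by at most 6, so the bounded differences inequality gives
\[
\E_\varepsilon e^{2sS^\circ}\le\exp(60s\sqrt N+18s^2N)\le\exp(1+918s^2N).
\]
Now $N$ is a sum of independent indicators with $\E N\le kh$, so $\E e^{vN}\le e^{2vkh}$ for $0\le v\le1$. Thus $\E e^{sS}\le\exp(1+1836s^2kh)$ for $s\le1/31$. Markov's inequality with $s=\min(1,z/\sqrt{kh})/3672$ gives $P(S\ge z\sqrt{kh})\le\exp(1-sz\sqrt{kh}/2)$.
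\end{proof}

For $0<x\le n/k$ let $Q(x)$ be the $\lceil kx\rceil$-th smallest $V_{\ell j}$, and let $Q(0)=0$. Almost surely the $V_{\ell j}$ are positive and distinct, and then
\begin{equation}\label{Q}
\widehat R(x,y)=\widetilde R(Q(x),Q(y)),\qquad\widetilde R(Q(x),\infty)=\lceil kx\rceil/k .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm1}]
(i) Direct calculation gives
\[
(R_n-\overline R)(x,y)=\frac1k\sum_\ell\frac{m_\ell}{m_\ell-1}\sum_j\{H_{\ell j}(x)-H_\ell(x)\}\{H_{\ell j}(y)-H_\ell(y)\}.
\]
By the Cauchy--Schwarz inequality, $\sup_{[0,M]^2}|R_n-\overline R|=\beta_n(M)$. It therefore suffices to bound $D=\sup_{[0,M]^2}|\widehat R-\overline R|$. We may assume $M\le n/k$, since both functions are constant in each argument beyond $n/k$. They take values in $[0,2M]$ on $[0,M]^2$, so $D\le2M$.

Let $S=\sup_{x\le4M,\,y\le\infty}|\widetilde R-\overline R|$. We claim that
\begin{equation}\label{DS}
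D\le3S+2/k .
\end{equation}
This is clear if $S\ge M$. If $S<M$, then $Q(M)\le4M$, because either $4M\ge n/k$ or $\widetilde R(4M,\infty)>3M$. As $\overline R(Q(x),\infty)=Q(x)$, \eqref{Q} gives $|Q(x)-x|\le S+1/k$ for $x\le M$. By \eqref{unif}, $\overline R$ is 1-Lipschitz in each argument, and \eqref{DS} follows from \eqref{Q}.

Only $4\le z\le2\sqrt{kM}$ needs consideration. For such $z$, $D\ge z\sqrt{M/k}$ implies $\sqrt kS\ge(z/12)\sqrt{4M}$. Apply Lemma \ref{lem1} with $a=0$ and $b=h=4M$.

(ii) Put $y=1/u$, so that $y\ge2$ and $n\ge3ky$. Select athletes with $n_1\in[2k,3k]$ records in total; then $n_2=n-n_1\ge3k(y-1)$. Let a record of a selected athlete be uniform on $(3,4)$ with probability $k/n_1$ and uniform on $(1,2)$ otherwise. Let every other record be uniform on $(2,3)$ with probability $\pi_d=\{k(y-1)-d\}/n_2$ and uniform on $(0,1)$ otherwise. We compare $d=0$ with $d=d_1:=\frac12\min(k,\sqrt{ky})$. In both cases $0<\pi_d\le1/3$.

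The expected number of records above 3 is $k$, all from selected athletes, and the expected number above 2 is $ky-d$. So the level with $ky$ expected exceedances lies in $(1,2]$, and $k+d$ of these come from selected athletes. Therefore $\lambda_n(u)=(k+d)/n_1$. The two values differ by at least $d_1/(3k)=\frac16\min\{1,(ku)^{-1/2}\}$. The Kullback--Leibler divergence of the law for $d_1$ from that for $0$ is at most
\[
\frac{n_2(\pi_{d_1}-\pi_0)^2}{\pi_0(1-\pi_0)}=\frac{d_1^2}{k(y-1)(1-\pi_0)}\le\frac34 .
\]
By Pinsker's inequality the total variation distance is below $2/3$. Hence the two error probabilities in the statement add up to at least $1/3$.
\end{proof}

\subsection{Linearization and the Proof of Theorem \ref{thm2}}

From now on (a)--(d) hold. The function $R$ is nondecreasing and 1-Lipschitz in each argument and gives nonnegative mass to rectangles, as $R_n$ does. For the rectangle $[u,au]\times[1,a]$ with $a>1$, homogeneity turns this into
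\[
r(u)\ge\frac a{a+1}\,r(u/a)+\frac1{a+1}\,r(au).
\]
Thus at every $u>0$ the continuous function $r$ lies on or above arbitrarily short chords. It is therefore concave: if $r$ minus one of its chords had a negative minimum, the leftmost minimizer would violate the inequality. Also $0\le r(u)\le u$, so $\dot R_1,\dot R_2\in[0,1]$ on the cone.

From $R(x,y)=yr(x/y)$, the derivative of $R$ at $(x,y)\ne(0,0)$ in a direction $(a,b)$ that stays in the cone is
\begin{equation}\label{dir}
\dot R_1a+\dot R_2b-J(u)|a-ub|,\qquad u=x/y .
\end{equation}
By concavity, $\dot r$ and $J$ are continuous, as functions on $[0,1]$, at every $u$ with $J(u)=0$. Integrating \eqref{dir} along a segment then shows that, if $J(x/y)=0$,
\begin{equation}\label{strict}
R(x',y')-R(x'',y'')=\dot R_1(x'-x'')+\dot R_2(y'-y'')+o(|x'-x''|+|y'-y''|)
\end{equation}
as $(x',y')$ and $(x'',y'')$ tend to $(x,y)$ within the cone.

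We treat perturbed laws at the same time. Let $P^*\in\mathcal N_n(\epsilon_n)$ with $\epsilon_n\to0$. We keep the $V_{\ell j}$ defined through the unperturbed $F_n$, and denote their distribution functions under $P^*$ by $H_\ell^*$; then $|dH_\ell^*/dH_\ell-1|\le\epsilon_n$. From here on $\overline R$, $W_n$ and $B_n$ are formed with expectations under $P^*$, and $Z_n=\sqrt k(\widehat R-R_n^*)$. The symbols $H_\ell$ and $R_n$ keep their unperturbed meaning. Let $G=\overline R(\cdot,\infty)$ and let $q$ be its inverse on $[0,n/k]$. Standardizing under $P^*$ replaces $V_{\ell j}$ by $G(V_{\ell j})$, so
\begin{equation}\label{star}
R_n^*(x,y)=\overline R(q(x),q(y)).
\end{equation}
By \eqref{unif}, the difference quotients of $G$ on $[0,n/k]$ lie in $[1-\epsilon_n,1+\epsilon_n]$, and $\overline R-R_n$ is $3\epsilon_n$-Lipschitz in each argument. Together with (c), this shows that
\begin{equation}\label{incr}
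\text{increments of $\overline R-R$ over distances $O(k^{-1/2})$ are $o(k^{-1/2})$,}
\end{equation}
uniformly on bounded sets and in $P^*$.

\begin{lem}\label{lem2}
Under $P^*$, for every $M$, $W_n$ converges weakly to $W$ in the supremum norm on $[0,M]\times([0,M]\cup\{\infty\})$, and $W$ is continuous. Uniformly in $x,y\le M$,
\begin{align}
\sqrt k\{Q(x)-q(x)\}&=-B_n(x)+o_P(1),\label{verv}\\
Z_n(x,y)&=W_n(x,y)+\sqrt k\{R(Q(x),Q(y))-R(q(x),q(y))\}+o_P(1).\label{lin}
\end{align}
\end{lem}

\begin{proof}
Formulas \eqref{hoeff} and \eqref{cov} hold with $H_\ell^*$. Since $|H_\ell^*-H_\ell|\le\epsilon_nH_\ell$, the covariances change by $O(\epsilon_n)$ and keep the limit in (d). The quadratic term of athlete $\ell$ in \eqref{hoeff} has variance at most $4H_\ell^*(x)/k$. Summed over the athletes with $m_\ell>k^{1/4}$, this is at most $4G(x)k^{-1/4}\to0$, so we may delete these terms. What remains is a sum of independent centered variables: one for each athlete with $m_\ell\le k^{1/4}$, and one for each record of the others. They are uniformly $O(k^{-1/4})$. Lindeberg's theorem gives convergence of the finite-dimensional distributions.

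Cover $[0,M]$ by $\lceil M/\delta\rceil$ intervals of length $\delta$. Apply Lemma \ref{lem1} to each, with $h=2\delta$ and $z=\delta^{-1/4}$. For large $k$, the probability that one of the suprema exceeds $\sqrt2\,\delta^{1/4}$ is at most $\lceil M/\delta\rceil\exp(1-c\delta^{-1/2})$, which tends to zero with $\delta$. By symmetry the same holds in the second argument. So $W_n$ is asymptotically equicontinuous, and the first assertion follows.

In particular $Q(M)\le2M$ with probability tending to one. By \eqref{Q},
\[
\sqrt k\{G(Q(x))-G(q(x))\}=-B_n(Q(x))+O(k^{-1/2}).
\]
The bounds on the difference quotients of $G$ give $Q-q=O_P(k^{-1/2})$ and $q(x)\to x$, uniformly on $[0,M]$. Equicontinuity now gives \eqref{verv}. Finally, by \eqref{Q} and \eqref{star},
\[
Z_n(x,y)=W_n(Q(x),Q(y))+\sqrt k\{\overline R(Q(x),Q(y))-\overline R(q(x),q(y))\},
\]
and \eqref{lin} follows from equicontinuity and \eqref{incr}.
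\end{proof}

Below we write $L_n(x,y)=W_n(x,y)-\dot R_1B_n(x)-\dot R_2B_n(y)$, with $L_n(0,0)=0$.

\begin{proof}[Proof of Theorem \ref{thm2}]
Take $\epsilon_n=0$, so that $q(x)=x$. Since $Q$ is nondecreasing, $(Q(x),Q(y))$ lies in the cone whenever $(x,y)$ does.

(i) As $R$ is Lipschitz, its difference quotients converge to \eqref{dir} uniformly over bounded sets of directions. The convergence to $Z$ follows from Lemma \ref{lem2}. Suppose $J(u)>0$. Then $\lambda(1)<1$, since otherwise concavity would force $r(v)=v$ on $[0,1]$. We have $\var B(x)=x\{1-\lambda(1)\}$, so the standard deviation of $B(x)-uB(y)$ is at least
\[
(\sqrt u-u)\sqrt{y\{1-\lambda(1)\}}>0 .
\]
Hence $\E Z(x,y)<0$.

(ii) If $J\equiv0$, then $\dot R_1$ and $\dot R_2$ are continuous on the cone without the origin, and \eqref{strict} is uniform on its compact subsets. By Lemma \ref{lem2}, $Z_n-L_n=o_P(1)$ uniformly over $\delta\le y\le M$, for each $\delta>0$. For $y\le\delta$, the Lipschitz property gives $|Z_n-L_n|\le4\sup_{x\le\delta}|B_n(x)|+o_P(1)$. Since $B$ is continuous and $B(0)=0$, we conclude that $\sup|Z_n-L_n|\xrightarrow{P}0$. The continuous mapping theorem gives the weak convergence of $L_n$ to $Z$, which is continuous.

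Conversely, $\widehat R$ changes by at most $1/k$ when $\lceil kx\rceil$ or $\lceil ky\rceil$ increases by one. So $Z_n$ is within $2/\sqrt k$ of a continuous function, and any weak limit has continuous paths. By (i), $Z$ must then be continuous in probability. Suppose $J(u)>0$ and let $x=uy$ with $0<y\le M$. Let $x'\downarrow x$ and $x''\uparrow x$ through points with $J(x'/y)=J(x''/y)=0$. By \eqref{Z},
\[
Z(x',y)-Z(x'',y)\to2J(u)\{B(x)-uB(y)\},
\]
which has positive variance. This is a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{thm3}}

\begin{proof}[Proof of part (i)]
Both $(Q(x),Q(y))$ and $(q(x),q(y))$ lie in the cone. By Lemma \ref{lem2} and \eqref{strict}, $(Z_n-L_n)(x,y)\xrightarrow{P}0$ for $|\nu|$-almost every $(x,y)$. Theorem \ref{thm1} and Lemma \ref{lem1}, both applied under $P^*$, bound the $L^4$ norms of $Z_n(x,y)$ and $L_n(x,y)$ by a constant times $1+\sqrt y$. So the pointwise convergence also holds in $L^2$. By Minkowski's inequality and dominated convergence, $\int(Z_n-L_n)\,d\nu\to0$ in $L^2$. Dominated convergence of the covariances gives $\E^*(\int L_n\,d\nu)^2\to\sigma^2$.

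By Lemma \ref{lem2}, $\int_{y\le M}L_n\,d\nu$ converges in distribution to the centered normal variable $\int_{y\le M}Z\,d\nu$. The integrals over $y>M$ have $L^2$ norm $O(\int_{y>M}\sqrt y\,d|\nu|)$, uniformly in $n$. Let $M\to\infty$.
\end{proof}

\begin{proof}[Proof of part (ii)]
Part (i) holds along every sequence $P^*$, so the upper limit is at most $\sigma^2$. We prove the lower bound in five steps.

\medskip\noindent\emph{Step 1: reductions.} If $T$ estimates $\theta_n^*$, then $T-\int_{y>M}\widehat R\,d\nu$ estimates $\int_{y\le M}R_n^*\,d\nu$. By Theorem \ref{thm1}, its root mean squared error exceeds that of $T$ by at most a constant times $k^{-1/2}\int_{y>M}\sqrt y\,d|\nu|$. The variance for the truncated measure tends to $\sigma^2$ as $M\to\infty$. So we may assume that $\nu$ is carried by $\{y\le M\}$ and that $\sigma>0$. By scaling we may also take $|\nu|$ to be a probability measure. Let $s=d\nu/d|\nu|\in\{-1,1\}$.

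With the unperturbed $\xi_{\ell,x}$, define
\begin{align*}
\phi_\ell&=\int\big[\{H_\ell(y)-\dot R_1\}\xi_{\ell,x}+\{H_\ell(x)-\dot R_2\}\xi_{\ell,y}\big]\,d\nu,\\
g_\ell&=\frac12\int(\xi_{\ell,x}\otimes\xi_{\ell,y}+\xi_{\ell,y}\otimes\xi_{\ell,x})\,d\nu .
\end{align*}
Norms and inner products refer to $L^2$ of $H_\ell$ and of its powers. With $h_\ell=H_\ell(M)$ we have
\[
|\phi_\ell|\le2,\qquad\|\phi_\ell\|^2\le4h_\ell,\qquad\|g_\ell\|\le h_\ell,\qquad\sum_\ell m_\ell h_\ell\le kM .
\]
By \eqref{hoeff}, under the unperturbed law,
\begin{equation}\label{sig}
\var\Big(\int L_n\,d\nu\Big)=\frac1k\sum_\ell m_\ell\Big\{\|\phi_\ell\|^2+\frac2{m_\ell-1}\|g_\ell\|^2\Big\}\to\sigma^2 .
\end{equation}
Fix an integer $\bar m$ and call an athlete \emph{small} if $m_\ell\le\bar m$. Let $I_n$ be the sum in \eqref{sig} with the $g_\ell$ terms kept only for small athletes. The omitted terms add up to at most $2M/\bar m$. We take $\bar m>2M/\sigma^2$, so that $I_n$ is eventually bounded away from zero. Fix also $\tau>0$. Constants below may depend on $M$, $\bar m$ and $\tau$.

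\medskip\noindent\emph{Step 2: the prior.} Let $t$ have density $\tau^{-1}\cos^2(\pi t/(2\tau))$ on $[-\tau,\tau]$. Given $t$, and independently for each small athlete, draw $(x_\ell,y_\ell)$ from $|\nu|$. Then draw signs $(\eta_\ell,\eta_\ell')$, with probability $\{1+\eta\eta's(x_\ell,y_\ell)t/\tau\}/4$ for the value $(\eta,\eta')\in\{-1,1\}^2$. Put
\[
f_\ell=\sqrt{\frac\tau{m_\ell-1}}\,\big(\eta_\ell\,\xi_{\ell,x_\ell}+\eta_\ell'\,\xi_{\ell,y_\ell}\big).
\]
Write $\E_t$ for expectation over these draws given $t$. Then
\begin{equation}\label{mom}
\E_tf_\ell=0,\qquad\E_t(f_\ell\otimes f_\ell)=b_\ell+\frac{2t}{m_\ell-1}\,g_\ell,
\end{equation}
where $b_\ell$ does not depend on $t$. For the other athletes put $f_\ell=0$. Let $dF_\ell^*/dF_\ell$ be $1+e_\ell$, evaluated at the standardized record, where
\[
e_\ell=tk^{-1/2}\phi_\ell+k^{-1/4}f_\ell .
\]
Each $e_\ell$ is centered under $H_\ell$ and is uniformly $O(k^{-1/4})$. So for large $n$ the prior is carried by $\mathcal N_n(\epsilon_n)$.

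\medskip\noindent\emph{Step 3: the target.} We show that, for some nonrandom $a_n$, under the prior
\begin{equation}\label{drift}
\sqrt k(\theta_n^*-\theta_n)=a_n+tI_n+o_P(1).
\end{equation}
We have $H_\ell^*(x)-H_\ell(x)=\langle e_\ell,\xi_{\ell,x}\rangle$. For $x\le M$ let
\[
\zeta(x)=\sqrt k\{G(x)-x\}=k^{-1/2}\sum_\ell m_\ell\langle e_\ell,\xi_{\ell,x}\rangle .
\]
Given $t$, its mean is $O(1)$. Its random terms come from small athletes, are independent, and are $O(k^{-3/4}h_\ell)$. So its conditional variance is $O(k^{-1/2})$, and $\zeta(x)$ is bounded in $L^2$, uniformly in $x\le M$. Furthermore, $\sqrt k\{q(x)-x\}=-\{1+O(k^{-1/4})\}\zeta(x)$. Now \eqref{star}, \eqref{incr} and \eqref{strict} give, for $|\nu|$-almost every $(x,y)$,
\[
\sqrt k(R_n^*-R_n)(x,y)=\sqrt k(\overline R-R_n)(x,y)-\dot R_1\zeta(x)-\dot R_2\zeta(y)+o_P(1).
\]
By the Lipschitz property the remainder is $O(|\zeta(x)|+|\zeta(y)|)$, hence uniformly bounded in $L^2$. Its $\nu$-integral therefore tends to zero in $L^1$. Insert $\overline R(x,y)=k^{-1}\sum_\ell m_\ell H_\ell^*(x)H_\ell^*(y)$ and integrate:
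\[
\sqrt k(\theta_n^*-\theta_n)=k^{-1/2}\sum_\ell m_\ell\big\{\langle e_\ell,\phi_\ell\rangle+\langle e_\ell\otimes e_\ell,g_\ell\rangle\big\}+o_P(1).
\]
By \eqref{mom}, the conditional mean of the main term is $a_n+tI_n+O(k^{-1/2})$, where $a_n=k^{-1}\sum_{\ell\text{ small}}m_\ell\langle b_\ell,g_\ell\rangle$. Given $t$, its random terms are again independent and $O(k^{-3/4}h_\ell)$, so its conditional variance is $O(k^{-1/2})$. This proves \eqref{drift}.

\medskip\noindent\emph{Step 4: the information.} Given $t$ alone, the athletes are independent. The records of athlete $\ell$ have the following density with respect to their unperturbed law:
\[
\rho_\ell=\E_t\prod_{j=1}^{m_\ell}\{1+e_\ell(v_j)\}=\sum_{A\subset\{1,\dots,m_\ell\}}\rho_{\ell,A},\qquad\rho_{\ell,A}=\E_t\prod_{j\in A}e_\ell(v_j).
\]
It is positive and polynomial in $t$. An athlete who is not small has i.i.d.\ records, with Fisher information $\{1+o(1)\}m_\ell\|\phi_\ell\|^2/k$ about $t$.

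For a small athlete $\rho_\ell=1+O(k^{-1/4})$, so the information is $\{1+o(1)\}\|\partial_t\rho_\ell\|^2$. The function $\partial_t\rho_{\ell,A}$ integrates to zero in each $v_j$ with $j\in A$, so these functions are orthogonal for different $A$. By \eqref{mom},
\[
\partial_t\rho_{\ell,\{j\}}=k^{-1/2}\phi_\ell,\qquad
\partial_t\rho_{\ell,\{i,j\}}=\frac{2k^{-1/2}}{m_\ell-1}\,g_\ell+\frac{2t}k\,\phi_\ell\otimes\phi_\ell .
\]
For $|A|\ge3$ the derivative acts either on the sign probabilities, whose derivatives are bounded, or on one factor $e_\ell$. Both $e_\ell$ and $\partial_te_\ell$ have norm $O(k^{-1/4}h_\ell^{1/2})$, so $\|\partial_t\rho_{\ell,A}\|^2=O(k^{-3/2}h_\ell)$. Consequently
\[
\|\partial_t\rho_\ell\|^2=\frac{m_\ell}k\Big\{\|\phi_\ell\|^2+\frac2{m_\ell-1}\|g_\ell\|^2\Big\}+O(k^{-3/2}h_\ell).
\]
All error terms are uniform in $\ell$ and $t$. The total information is thus $I_n+o(1)$, uniformly in $t$.

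\medskip\noindent\emph{Step 5: conclusion.} The van Trees inequality \citep{GL1995} bounds the Bayes mean squared error from below by the reciprocal of the expected Fisher information plus the information of the prior. The latter is $\pi^2/\tau^2$. So every estimator $\widehat t$ satisfies
\[
\E(\widehat t-t)^2\ge\{I_n+\pi^2/\tau^2+o(1)\}^{-1},
\]
with expectation over the prior and the data. Given $T$, let $\widehat t$ be the point of $[-\tau,\tau]$ nearest to $\{\sqrt k(T-\theta_n)-a_n\}/I_n$. By \eqref{drift},
\[
|\widehat t-t|\le\sqrt k\,|T-\theta_n^*|/I_n+\min\{2\tau,|o_P(1)|\}.
\]
The last term does not depend on $T$ and tends to zero in $L^2$. Hence, uniformly in $T$,
\[
k\,\E(T-\theta_n^*)^2\ge\frac{I_n^2}{I_n+\pi^2/\tau^2}-o(1).
\]
The maximal risk is at least this average risk, and $\liminf I_n\ge\sigma^2-2M/\bar m$. Let $n\to\infty$, and then $\tau,\bar m\to\infty$.
\end{proof}

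\subsection{Proof of Corollary \ref{cor}}

\begin{proof}
Apply Theorem \ref{thm3} with $\nu$ the unit mass at $(1,1)$, and let $h_\ell=H_\ell(1)$. On the diagonal $\dot R_1+\dot R_2=\lambda$, so $\phi_\ell=(2h_\ell-\lambda)\xi_{\ell,1}$ and $g_\ell=\xi_{\ell,1}\otimes\xi_{\ell,1}$. The variance in \eqref{sig} is thus at most $\sum_\ell(m_\ell h_\ell/k)\psi(h_\ell)$, with equality if $m_\ell\equiv m$, where
\[
\psi(h)=(1-h)(2h-\lambda)^2+\frac2{m-1}h(1-h)^2 .
\]
Put $d=4-2/(m-1)\ge2$ and $h_0=1-2(1-\lambda)/d$. Comparing coefficients shows that
\begin{equation}\label{cubic}
\psi(h)=\lambda^2(1-h)+\frac4d(1-\lambda)^2h-d\,h(h-h_0)^2 .
\end{equation}
The weights $m_\ell h_\ell/k$ add up to one, and the weighted mean of the $h_\ell$ is $\lambda_n(1)\to\lambda$. Dropping the last term in \eqref{cubic} gives $\sigma^2\le\lambda^2(1-\lambda)+(4/d)\lambda(1-\lambda)^2=v_m(\lambda)$.

For equality, let $0<\lambda<1$ and $m_\ell\equiv m$. Then $\lambda\le h_0<1$ and $\kappa:=h_0^2/\lambda-h_0\ge0$. Let $Y>0$ have a density equal to $\kappa/(1-h_0)$ near zero. Let $-X_{\ell j}$ be uniform on $(\ell-1,\ell)$ with probability $h_0$ and distributed as $pY$ otherwise. For an intermediate sequence $k$, bounded $x$ and large $n$,
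\[
H_\ell(x)=h_0\min\{(s_x-\ell+1)^+,1\}+\kappa s_x/p,\qquad s_x=\frac{\lambda kx}{mh_0^2}.
\]
Summation gives $R_n(x,y)=\lambda\min(x,y)+c_0\,xy\,k/n+O(1/k)$ for a constant $c_0$, so (b) and (c) hold. Likewise $k^{-1}\sum_\ell m\prod_{i=1}^jH_\ell(x_i)\to\lambda h_0^{j-2}\min_ix_i$ for $j\ge2$, which gives (d). Apart from one athlete, whose weight is $O(1/k)$, each $h_\ell$ is within $O(k/n)$ of $0$ or of $h_0$. The weighted mean of the last term in \eqref{cubic} therefore tends to zero, and $\sigma^2=v_m(\lambda)$.
\end{proof}

\end{document}
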